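\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\numberwithin{equation}{section}

\title[Second-order rules and approximate multipliers]{Second-order multiplier rules for $C^{1,1}$ problems and compactness of approximate multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study multiobjective problems with $C^{1,1}$ data and constraints $H(x)=0$, $G(x)\in Q$ in arbitrary Banach spaces, where $Q$ is closed and convex. The second-order multiplier rule, written with the second-order subdifferential of the Lagrangian, holds in all critical directions if bounded sequences of approximate multipliers are norm precompact. Our main result is a converse. Suppose that the normalized multipliers form a nonempty bounded set and that some nonzero critical direction is radial for $Q$. If the compactness condition fails, then a problem with the same linearization violates the rule at a solution. For $Q$ with nonempty interior, this determines exactly the points of $Q$ at which the rule is valid for all problems whose equality constraint has a derivative with closed range.
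\end{abstract}

\maketitle

\section{Introduction}

Fix real Banach spaces $X,Y,Z$, an open set $D\subset X$ and a closed convex set $Q\subset Z$. We study the problem
\[
(P)\qquad
\begin{cases}
\mathrm{Min}_{\mathbb R^m_+}\ F(x)=(f_1(x),\dots,f_m(x))\\
\text{subject to } H(x)=0,\ G(x)\in Q.
\end{cases}
\]
The map $\Phi:=(F,H,G)\colon D\to W:=\mathbb R^m\times Y\times Z$ is always of class $C^{1,1}$, that is, differentiable with a locally Lipschitz derivative.

Building on P\'ales and Zeidan \cite{PZ}, Huy, Kien, Lee and Tuyen \cite{HKLT} gave second-order necessary conditions at a weak Pareto solution $\hat x$ when $Q$ has interior points and $H'(\hat x)$ has closed range. The objectives enter through a second-order subdifferential $\partial^2$. The constraints enter through the sets $H''(\hat x;d)$ and $G''(\hat x;d)$ of norm cluster points of second-order difference quotients. If one of these sets is empty, the direction $d$ is nonregular, and the second-order inequality of \cite{HKLT} holds only because its right-hand side is $-\infty$.

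This happens for very simple maps. For $u\mapsto u|u|$ on $L^\infty[-1,1]$, at $\hat u(s)=s$ and in the direction $1$, the quotients are continuous functions tending almost everywhere to $2\operatorname{sign}s$. They therefore have no cluster point.

For finitely many scalar constraints the difficulty disappears, and \cite[Corollary 3.6]{HKLT} describes the constraints by $\partial^2$ too. The natural improvement of \cite{HKLT} is thus the following rule: for each critical direction $d$ there is a nonzero multiplier $\lambda=(\mu,y^*,z^*)$ with
\begin{equation}\label{rule}
\sup_{L\in\partial^2(\lambda\circ\Phi)(\hat x)(d)}\langle L,d\rangle\ \ge\ 2\delta^*(z^*;T(d)).
\end{equation}
Here $\delta^*$ is the support function and $T(d)$ is the second-order tangent set to $Q$.

For $C^2$ data, \eqref{rule} is the classical inequality of Kawasaki \cite{Kaw} and Cominetti \cite{Com}. For $C^{1,1}$ data and finitely many constraints, rules of this type are due to Hiriart-Urruty, Strodiot and Nguyen \cite{HSN} and to Georgiev and Zlateva \cite{GZ}. The recent refinements \cite{AT,Tuy} concern Euclidean spaces. In Banach spaces the closest work is that of Gfrerer \cite{Gfr}. He obtained asymptotic conditions, in which the dual element may change from point to point, and deduced multiplier rules for twice directionally differentiable data. We know of no earlier description of the range of validity of \eqref{rule} for infinite-dimensional constraints.

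We show that it is governed by a first-order condition (C): every bounded sequence of approximate multipliers has a norm convergent subsequence.
\begin{enumerate}[(a)]
\item Under (C), the rule holds in every critical direction, and $Q$ need not have interior points (Theorem \ref{suff}).
\item Suppose that the normalized multipliers form a nonempty bounded set and that some nonzero critical direction is radial for $Q$. If (C) fails, then the rule fails at a solution of a problem with the same linearization (Theorem \ref{main}). This is the main result. It places no restriction on the three spaces.
\item If $X$ is a Hilbert space and $Y\times Z$ is, for instance, reflexive or a $C(K)$ space, much more is true. Any feasible point at which (C) fails can be made a strict local solution of order two without changing the objectives, the linearization, or the second-order subdifferential of the Lagrangian for any multiplier (Theorem \ref{invisible}). No necessary condition based on these objects can then reject the point. This stronger statement is false for $\ell_1$.
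\item For $Q$ with nonempty interior, we characterize the points $G(\hat x)\in Q$ at which the rule holds whenever $H'(\hat x)$ has closed range (Corollary \ref{sets}). It holds for all such sets and points if and only if $\dim Z<\infty$.
\end{enumerate}

Section \ref{S2} contains the tools, including a nonattainment result of James type on which the generality of (b) rests. Section \ref{S3} treats problem $(P)$.

\section{Second-order subdifferentials and bounded sequences}\label{S2}

In this section $V$ is an arbitrary Banach space.

\subsection{Second-order subdifferentials}

Let $\varphi$ be a real $C^{1,1}$ function near $\hat x\in X$. As in \cite{HKLT}, $\partial^2\varphi(\hat x)(d)$ denotes the Clarke subdifferential of $\langle\varphi'(\cdot),d\rangle$ at $\hat x$. By \cite[Proposition 2.1.2]{Cla},
\begin{equation}\label{circ}
\varphi^{\circ\circ}(\hat x;d):=\sup_{L\in\partial^2\varphi(\hat x)(d)}\langle L,d\rangle
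=\limsup_{x\to\hat x,\ t\downarrow0}\frac{\langle\varphi'(x+td)-\varphi'(x),d\rangle}{t}.
\end{equation}
Integration along the ray $\hat x+\mathbb R_+d$ gives
\begin{equation}\label{peano}
\limsup_{t\downarrow0}\frac{2}{t^2}\big(\varphi(\hat x+td)-\varphi(\hat x)-t\langle\varphi'(\hat x),d\rangle\big)\le\varphi^{\circ\circ}(\hat x;d).
\end{equation}

The next lemma produces maps of quadratic size which prescribed functionals do not detect to second order.

\begin{lemma}\label{comp}
Let $\omega\colon X\to[0,\infty)$ have a Lipschitz derivative and satisfy $\omega(\hat x)=0$. Let $(u_n)_{n\ge1}$ be bounded in $V$. Then there is a map $R\colon X\to V$ with Lipschitz derivative such that
\begin{enumerate}[\rm(i)]
\item $R(x)=0$ and $R'(x)=0$ if $\omega(x)=0$;
\item $R(x)\in\omega(x)[u_n,u_{n+1}]$ if $2^{-n-1}\le\omega(x)\le2^{-n}$ and $n\ge1$;
\item $\partial^2(\lambda\circ R)(\hat x)(d)=\{0\}$ for all $d\in X$ if $\lambda\in V^*$ and $\langle\lambda,u_n\rangle\to0$.
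\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth $\chi\ge0$ which vanishes outside $(-1,1)$ and satisfies $\sum_{n\in\mathbb Z}\chi(\cdot-n)=1$. Put $\Psi(0)=0$,
\[
\Psi(s)=s\sum_{n\ge1}\chi(-\log_2s-n)\,u_n\quad(s>0),\qquad R=\Psi\circ\omega .
\]
Then (ii) holds, and $\kappa(s):=\|\Psi'(s)\|+2s\|\Psi''(s)\|$ is bounded on $(0,\infty)$.

Let $\ell$ be a Lipschitz constant of $\omega'$. Taking the infimum over $h$ in $0\le\omega(x)+\langle\omega'(x),h\rangle+\frac\ell2\|h\|^2$ gives the classical bound $\|\omega'(x)\|^2\le2\ell\omega(x)$. If $\omega(x)>0$, then $R'(x)h=\langle\omega'(x),h\rangle\Psi'(\omega(x))$, and so
\[
\limsup_{x'\to x}\frac{\|R'(x')-R'(x)\|}{\|x'-x\|}
\le\|\Psi''(\omega(x))\|\,\|\omega'(x)\|^2+\ell\|\Psi'(\omega(x))\|\le\ell\kappa(\omega(x)).
\]
If $\omega(x)=0$, then $\omega'(x)=0$ and $R(x')=O(\|x'-x\|^2)$, which proves (i). At such a point the same upper limit is at most $\ell\limsup_{s\downarrow0}\kappa(s)$. Hence $R'$ is Lipschitz on $X$. On an open convex set where $\omega\le s_0$, its Lipschitz constant is at most $\ell\sup_{(0,s_0]}\kappa$.

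Apply this estimate to $\lambda\circ\Psi$. If $\langle\lambda,u_n\rangle\to0$, the corresponding $\kappa(s)$ tends to $0$ as $s\downarrow0$. The Lipschitz constants of $(\lambda\circ R)'$ on balls shrinking to $\hat x$ then tend to $0$, which proves (iii).
\end{proof}

\subsection{Bounded sequences}

\begin{definition}
A bounded sequence of functionals $(\lambda_n)$ and a bounded sequence of vectors $(w_n)$ form a \emph{triangular pair} if $\langle\lambda_n,w_n\rangle=1$ for all $n$ and $\langle\lambda_k,w_n\rangle=0$ for $k<n$.
\end{definition}

Subsequences of a triangular pair are triangular. The following fact is standard.

\begin{lemma}\label{tri}
If a bounded sequence in $V^*$ has no norm convergent subsequence, then one of its subsequences forms a triangular pair with a sequence in $V$.
\end{lemma}

\begin{proof}
We may assume that the terms $\lambda_n$ have mutual distances at least $\eta>0$. By compactness, only finitely many of them lie within $\eta/3$ of a given finite-dimensional subspace. So we may also assume that $\dist(\lambda_n,\operatorname{span}\{\lambda_k:k<n\})>\eta/3$. This distance is the norm of the restriction of $\lambda_n$ to $\bigcap_{k<n}\ker\lambda_k$. That subspace therefore contains a vector $w_n$ with $\langle\lambda_n,w_n\rangle=1$ and $\|w_n\|\le3/\eta$.
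\end{proof}

The next result handles sequences without pointwise convergent subsequences. Step 1 of its proof is the diagonal argument from Pryce's proof of James' theorem \cite{Pry}. The smoothing in Step 2 is the familiar convolution along countably many directions; see \cite{FWZ}.

\begin{proposition}\label{james}
Let $B\subset V^*$ be nonempty and bounded. Let $(w_n)$ be a bounded sequence in $V$, no subsequence of which converges pointwise on $B$. Then there are $y\in V$, a subsequence $(u_n)$ of $(y+w_n)$ and $\alpha\in\mathbb R$ such that
\begin{equation}\label{nonatt}
\limsup_n\langle b,u_n\rangle<\alpha=\sup_{b'\in B}\liminf_n\langle b',u_n\rangle\qquad\text{for every }b\in B.
\end{equation}
\end{proposition}

\begin{proof}
Restricting to the closed span of the $w_n$, we may assume that $V$ is separable. Put $c=\sup_{b\in B}\|b\|$.

\emph{Step 1.} For an infinite set $I\subset\mathbb N$ define
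\[
\overline p_I(y)=\sup_{b\in B}\limsup_{n\in I}\langle b,y+w_n\rangle,\qquad
\underline p_I(y)=\sup_{b\in B}\liminf_{n\in I}\langle b,y+w_n\rangle .
\]
These functions are convex and $c$-Lipschitz. If $J$ is infinite and $J\setminus I$ is finite, then $\underline p_I\le\underline p_J\le\overline p_J\le\overline p_I$.

Let $(y_k)$ list each point of a countable dense set infinitely often. Starting from $I_0=\mathbb N$, choose $b_k\in B$ and infinite sets $I_k\subset I_{k-1}$ with
\[
\lim_{n\in I_k}\langle b_k,y_k+w_n\rangle\ge\overline p_{I_{k-1}}(y_k)-1/k .
\]
Take an infinite $J$ such that every $J\setminus I_k$ is finite. Then $\underline p_J(y_k)\ge\overline p_J(y_k)-1/k$ for all $k$, so $\underline p_J=\overline p_J=:p$. Consequently
\begin{equation}\label{stable}
\underline p_I=\overline p_I=p\qquad\text{for every infinite }I\subset J.
\end{equation}

\emph{Step 2.} We claim that $p$ has a point $y$ of G\^ateaux differentiability at which the relation
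\begin{equation}\label{star}
\lim_{n\in J}\langle p'(y),y+w_n\rangle=p(y)
\end{equation}
fails. Suppose, to the contrary, that \eqref{star} holds at all such points. Fix $b\in B$ and $\varepsilon>0$, and put $\beta=\limsup_{n\in J}\langle b,w_n\rangle$. Thus $p\ge b+\beta$.

Let $(h_k)$ be dense in the unit sphere of $V$, and set $\xi=\varepsilon\sum_{k\ge1}2^{-k}\theta_kh_k$, where the $\theta_k$ are independent and uniformly distributed on $[0,1]$. Then $\|\xi\|\le\varepsilon$. Fix $y\in V$. A convex function on a line is differentiable off a countable set. By Fubini's theorem, almost surely $p'(y+\xi;h_k)=-p'(y+\xi;-h_k)$ for all $k$. The continuous sublinear function $p'(y+\xi;\cdot)$ is then linear. So $p$ is almost surely G\^ateaux differentiable at $y+\xi$.

By dominated convergence, the Lipschitz function $\Gamma(y):=\mathbb E\,p(y+\xi)$ is G\^ateaux differentiable everywhere, and $\langle\Gamma'(y),h\rangle=\mathbb E\langle p'(y+\xi),h\rangle$. Moreover $\Gamma-b\ge\beta-c\varepsilon$. Ekeland's principle \cite{Eke}, applied to $\Gamma-b+\varepsilon\|\cdot\|$, gives a point $y$ which minimizes
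\[
\Gamma-b+\varepsilon\|\cdot\|+\varepsilon\|\cdot-y\|.
\]
The sum of the last two terms is $2\varepsilon$-Lipschitz and is constant on $[0,y]$. Hence
\[
\|\Gamma'(y)-b\|\le2\varepsilon,\qquad\langle\Gamma'(y)-b,y\rangle\le0 .
\]
Using \eqref{star} at $y+\xi$ and dominated convergence, we get
\begin{align*}
\lim_{n\in J}\langle\Gamma'(y),w_n\rangle
&=\mathbb E\big[p(y+\xi)-\langle p'(y+\xi),y+\xi\rangle\big]\\
&\ge\Gamma(y)-\langle\Gamma'(y),y\rangle-c\varepsilon\ \ge\ \beta-2c\varepsilon .
\end{align*}
It follows that $\liminf_{n\in J}\langle b,w_n\rangle\ge\beta-2\varepsilon(c+\sup_n\|w_n\|)$. As $\varepsilon$ and $b$ were arbitrary, $(w_n)_{n\in J}$ converges pointwise on $B$. This contradiction proves the claim.

\emph{Step 3.} Take $y$ as in the claim. Choose an infinite $I\subset J$ along which $\langle p'(y),y+w_n\rangle$ tends to a number different from $\alpha:=p(y)$. Let $(u_n)$ enumerate $(y+w_n)_{n\in I}$. By \eqref{stable}, the equality in \eqref{nonatt} holds, and $\limsup_n\langle b,u_n\rangle\le\alpha$ on $B$. If equality held for some $b\in B$, we would have $p(y')\ge p(y)+\langle b,y'-y\rangle$ for all $y'$. Then $b=p'(y)$, contrary to the choice of $I$.
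\end{proof}

\section{Optimality conditions and their limits}\label{S3}

We give $\mathbb R^m$ and $W$ the maximum norms and put $e=((1,\dots,1),0,0)\in W$. Elements of $W^*$ are written $\lambda=(\mu,y^*,z^*)$. Fix a feasible point $\hat x$ of $(P)$ and set
\begin{gather*}
\hat z=G(\hat x),\qquad A=\Phi'(\hat x),\qquad\Phi_0(x)=\Phi(\hat x)+A(x-\hat x),\\
S=(-\mathbb R^m_+)\times\{0\}\times(Q-\hat z),\qquad
r(\lambda)=\|A^*\lambda\|+\delta^*(\lambda;S).
\end{gather*}
The residual $r$ is nonnegative, sublinear and lower semicontinuous, and it is infinite unless $\mu\ge0$. The sets of \emph{multipliers} and \emph{normalized multipliers} are
\[
\Lambda=\{\lambda\ne0:r(\lambda)=0\},\qquad\Lambda_1=\{\lambda\in\Lambda:\langle\lambda,e\rangle=1\}.
\]
Thus $\Lambda$ consists of the usual Fritz John multipliers: $\mu\ge0$, $z^*\in N(Q;\hat z)$ and $A^*\lambda=0$.

\begin{definition}
\emph{Condition} (C) holds at $\hat x$ if every bounded sequence $(\lambda_n)$ in $W^*$ with $r(\lambda_n)\to0$ has a norm convergent subsequence.
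\end{definition}

We call $\hat x$ a \emph{local solution} if no feasible $x$ near $\hat x$ satisfies $f_j(x)<f_j(\hat x)$ for all $j$. A direction $d$ is \emph{critical} if $F'(\hat x)d\le0$, $H'(\hat x)d=0$ and $G'(\hat x)d\in\overline{\cone}\,(Q-\hat z)$. It is \emph{radial} if $G'(\hat x)d\in\cone(Q-\hat z)$. Put
\[
T(d)=\{w\in Z:\dist(\hat z+tG'(\hat x)d+t^2w,Q)=o(t^2)\text{ as }t\downarrow0\}.
\]
We say that \emph{the rule holds at $d$} if \eqref{rule} is true for some $\lambda\in\Lambda$, with the convention $\delta^*(\cdot\,;\emptyset)=-\infty$.

The set $Q^\circ(\hat z,G'(\hat x)d)$ used in \cite{HKLT,PZ} is contained in $T(d)$. If $z_1\in\operatorname{int}Q$, it contains $T(d)+\varepsilon(z_1-\hat z)$ for all $\varepsilon>0$, by convexity of $Q$. So in the setting of those papers the two sets have the same support function.

A $C^{1,1}$ map $\widetilde\Phi=(\widetilde F,\widetilde H,\widetilde G)$ is \emph{tangent} to $\Phi$ if it has the same value and derivative at $\hat x$. The corresponding problem $(\widetilde P)$ has the same $r$, $\Lambda$, critical directions and sets $T(d)$ as $(P)$. For such a map we write
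\[
\Delta(x)=\max_j\big(\widetilde f_j(x)-\widetilde f_j(\hat x)\big).
\]
From now on $V$ denotes the subspace $Z$ of $W$ if $H'(\hat x)$ is onto, and the subspace $Y\times Z$ otherwise.

\begin{lemma}\label{basic}
{\rm(i)} If {\rm(C)} fails, there is a triangular pair $(\lambda_n,w_n)$ with $r(\lambda_n)\to0$ and $w_n\in V$.

{\rm(ii)} Let $\widetilde\Phi$ be tangent to $\Phi$, and let $x$ be feasible for $(\widetilde P)$ with $\|x-\hat x\|\le1$. Then
\begin{equation}\label{dual}
\langle\lambda,e\rangle\Delta(x)\ge\langle\lambda,\widetilde\Phi(x)-\Phi_0(x)\rangle-r(\lambda)\qquad\text{for all }\lambda\in W^*.
\end{equation}
\end{lemma}

\begin{proof}
(i) Take a bounded sequence with $r(\lambda_n)\to0$ and no norm convergent subsequence. By Lemma \ref{tri}, it suffices to show that $(\lambda_n|_V)$ has none either. Otherwise both $\lambda_n|_V$ and $\mu_n$ converge along a subsequence. This is already impossible if $V=Y\times Z$. If $V=Z$, then
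\[
H'(\hat x)^*y_n^*=A^*\lambda_n-F'(\hat x)^*\mu_n-G'(\hat x)^*z_n^*
\]
converges along that subsequence. So does $y_n^*$, because $H'(\hat x)^*$ is bounded below. This is again a contradiction.

(ii) Apply $\lambda$ to the vector $\widetilde\Phi(x)-\Phi(\hat x)-\Delta(x)e$, which lies in $S$.
\end{proof}

Our main result is the following.

\begin{theorem}\label{main}
Assume that $\Lambda_1$ is nonempty and bounded, and that there is a radial critical direction $d_0\ne0$. Then the following are equivalent:
\begin{enumerate}[\rm(i)]
\item condition {\rm(C)} holds at $\hat x$;
\item whenever $\widetilde\Phi$ is tangent to $\Phi$ and $\hat x$ is a local solution of $(\widetilde P)$, the rule for $(\widetilde P)$ holds at every critical direction.
\end{enumerate}
More precisely, if {\rm(C)} fails, there is a tangent map $\widetilde\Phi$ such that $\hat x$ is a local solution of $(\widetilde P)$ and
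\begin{equation}\label{fail}
(\lambda\circ\widetilde\Phi)^{\circ\circ}(\hat x;d_0)<0\le\delta^*(z^*;T(d_0))\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
One can take $\widetilde F$ polynomial, and $\widetilde H$ affine if $H'(\hat x)$ is onto.
\end{theorem}

The first assumption holds at local solutions under Robinson's constraint qualification; apply \cite[Theorem 3.9]{BS} to the epigraph form of $\max_j(f_j-f_j(\hat x))$. The second holds, for example, if $A$ is not injective. We begin with the sufficiency of (C), which needs neither assumption. Estimate \eqref{asym} below is an asymptotic condition of the kind introduced in \cite{Gfr}, and we include a direct proof.

\begin{theorem}\label{suff}
If $\hat x$ is a local solution of $(P)$ and {\rm(C)} holds, then the rule holds at every critical direction.
\end{theorem}

\begin{proof}
Let $d$ be critical, and suppose first that $T(d)\ne\emptyset$. Choose a closed ball $U\subset D$ centered at $\hat x$ on which $\Phi'$ is Lipschitz and $\hat x$ is a weak Pareto solution. For small $t>0$ put $a_t=\hat x+td$. Then
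\[
\Phi(a_t)-\Phi(\hat x)=tAd+t^2q_t
\]
with $q_t$ bounded. Since $d$ is critical,
\begin{equation}\label{near}
\dist\big(tAd+t^2(0,0,w),S\big)=o(t^2)\qquad\text{for every }w\in T(d).
\end{equation}

The function $\psi_t(x)=\dist(\Phi(x)-\Phi(\hat x)+t^3e,S)$ is positive on $U$ by optimality, and $\psi_t(a_t)=O(t^2)$ by \eqref{near}. Apply Ekeland's principle to $\psi_t+\sqrt t\,\|\cdot-a_t\|$, starting from $a_t$. We obtain $x_t\in U$ with $\sqrt t\,\|x_t-a_t\|\le\psi_t(a_t)$ which minimizes
\[
\psi_t+\sqrt t\,\|\cdot-a_t\|+\sqrt t\,\|\cdot-x_t\|
\]
on $U$. Thus $\|x_t-a_t\|=O(t^{3/2})$, and $x_t$ is interior to $U$ for small $t$.

Put $p_t=\Phi(x_t)-\Phi(\hat x)+t^3e$. The continuous convex function
\[
h\mapsto\dist(p_t+\Phi'(x_t)h,S)+\sqrt t\,\|x_t+h-a_t\|+\sqrt t\,\|h\|
\]
has nonnegative directional derivatives at $0$. By convex subdifferential calculus, there is a subgradient $\lambda_t$ of $\dist(\cdot,S)$ at $p_t$ with $\Phi'(x_t)^*\lambda_t=-\sqrt t\,(x_1^*+x_2^*)$. Here $\|x_1^*\|,\|x_2^*\|\le1$ and $\langle x_1^*,x_t-a_t\rangle=\|x_t-a_t\|$. Hence
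\begin{equation}\label{signs}
\|\Phi'(x_t)^*\lambda_t\|\le2\sqrt t,\qquad\langle\lambda_t,\Phi'(x_t)(a_t-x_t)\rangle\ge0 .
\end{equation}
For all $s\in S$ we have $\langle\lambda_t,p_t-s\rangle\ge\dist(p_t,S)>0$. Therefore $\|\lambda_t\|=1$ and $\delta^*(\lambda_t;S)\le\langle\lambda_t,p_t\rangle$. Since $p_t\to0$ and $\Phi'(x_t)\to A$, we get $r(\lambda_t)\to0$.

Taylor's formula and \eqref{signs} give $\langle\lambda_t,\Phi(a_t)-\Phi(x_t)\rangle\ge-O(t^3)$. So
\[
\langle\lambda_t,tAd+t^2q_t\rangle\ge\langle\lambda_t,p_t\rangle-O(t^3)\ge\delta^*(\lambda_t;S)-O(t^3).
\]
Together with \eqref{near}, this yields
\begin{equation}\label{asym}
\liminf_{t\downarrow0}\big(\langle\lambda_t,q_t\rangle-\langle z_t^*,w\rangle\big)\ge0\qquad\text{for every }w\in T(d).
\end{equation}
By (C), $\lambda_{t_n}$ converges in norm to some $\lambda\in\Lambda$ for a sequence $t_n\downarrow0$. As $q_t$ is bounded, $\liminf_n\langle\lambda,q_{t_n}\rangle\ge\delta^*(z^*;T(d))$. Now \eqref{peano} gives \eqref{rule}.

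Since $0\in T(0)$, the case just treated shows that $\Lambda\ne\emptyset$. This settles the case $T(d)=\emptyset$.
\end{proof}

The converse uses two constructions, of which this is the first.

\begin{proposition}\label{pert}
Let $(\lambda_n,w_n)$ be a triangular pair with $r(\lambda_n)\to0$ and $w_n\in V$. Suppose that $(w_n)$ converges pointwise on a set $B\subset W^*$. Let $\omega$ be as in Lemma \ref{comp}, with $\|\Phi-\Phi_0\|\le\omega$ near $\hat x$. Then there is $R\colon X\to V$ with Lipschitz derivative such that $\widetilde\Phi=\Phi+R$ is tangent to $\Phi$,
\begin{equation}\label{same}
\partial^2(\lambda\circ\widetilde\Phi)(\hat x)=\partial^2(\lambda\circ\Phi)(\hat x)
\end{equation}
for all $\lambda\in B$, and $\Delta(x)\ge\omega(x)$ at all feasible points of $(\widetilde P)$ near $\hat x$ with $\omega(x)>0$. If $\Lambda_1\ne\emptyset$, the restriction $\omega(x)>0$ can be dropped.
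\end{proposition}

\begin{proof}
After rescaling and passing to a subsequence, $\|\lambda_n\|\le1$ and $r(\lambda_n)\le2^{-n}$. The vectors $v_n=w_{2n}-w_{2n+1}$ tend to $0$ pointwise on $B$. Let $M=\sup_n\|v_n\|$. For $v=sv_n+(1-s)v_{n+1}$ with $0\le s\le1$, triangularity gives
\[
\langle\lambda_{2n},v\rangle=s,\qquad\langle\lambda_{2n+2},v\rangle\ge1-(M+1)s .
\]
One of these two values is at least $1/(M+2)$. Let $R$ be given by Lemma \ref{comp} for $u_n=3(M+2)v_n$. Tangency follows from part (i) of that lemma. Part (iii) and Clarke's sum rule, applied with $\pm\lambda\circ R$, give \eqref{same}.

Let $x$ be feasible for $(\widetilde P)$ and close to $\hat x$, with $2^{-n-1}\le\omega(x)\le2^{-n}$ and $n\ge1$. For some $k\in\{2n,2n+2\}$ we have $\langle\lambda_k,R(x)\rangle\ge3\omega(x)$. Also $r(\lambda_k)\le2^{-2n}\le\omega(x)$. By \eqref{dual},
\[
\langle\lambda_k,e\rangle\Delta(x)\ge3\omega(x)-\|\Phi(x)-\Phi_0(x)\|-r(\lambda_k)\ge\omega(x)>0 .
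\]
Since $0\le\langle\lambda_k,e\rangle\le1$, it follows that $\Delta(x)\ge\omega(x)$. If $\omega(x)=0$, then $\widetilde\Phi(x)=\Phi_0(x)$, and \eqref{dual} with $\lambda\in\Lambda_1$ gives $\Delta(x)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{suff} shows that (i) implies (ii). Suppose that (C) fails.

Since $d_0$ is radial, $0\in T(d_0)$, which gives the second inequality in \eqref{fail}. A multiplier with $\langle\lambda,e\rangle=0$ would be a recession direction of the nonempty bounded set $\Lambda_1$. So every multiplier is a positive multiple of a normalized one, and it is enough to prove the first inequality for $\lambda\in\Lambda_1$.

Choose $x^*\in X^*$ with $\langle x^*,d_0\rangle=1$ and put $\tau(x)=\langle x^*,x-\hat x\rangle$. Take $(\lambda_n,w_n)$ from Lemma \ref{basic}(i).

\medskip
\textbf{Case 1.} \emph{Some subsequence of $(w_n)$ converges pointwise on $\Lambda_1$.}

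Apply Proposition \ref{pert} to this subsequence, with $\Phi_0-\tau^2e$ in place of $\Phi$, with $\omega=\tau^2$, and with $B=\Lambda_1$. Then $\hat x$ is a local solution for $\widetilde\Phi=\Phi_0-\tau^2e+R$. For $\lambda\in\Lambda_1$ the function $\lambda\circ\Phi_0$ is constant, so \eqref{same} gives $(\lambda\circ\widetilde\Phi)^{\circ\circ}(\hat x;d_0)=-2$.

\medskip
\textbf{Case 2.} \emph{No subsequence of $(w_n)$ converges pointwise on $\Lambda_1$.}

Let $u_n\in V$ and $\alpha$ be given by Proposition \ref{james} for $B=\Lambda_1|_V$, and put $v_n=u_n-\alpha e$. Then
\begin{equation}\label{neg}
\limsup_n\langle\lambda,v_n\rangle<0\qquad\text{for every }\lambda\in\Lambda_1,
\end{equation}
whereas $\sup_{\lambda\in\Lambda_1}\liminf_n\langle\lambda,v_n\rangle=0$. Choose $b_n\in\Lambda_1$ with $\liminf_k\langle b_n,v_k\rangle>-4^{-n}$. Passing to a subsequence of $(v_k)$, which preserves \eqref{neg}, we may assume that
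\begin{equation}\label{tail}
\langle b_n,v_k\rangle\ge-4^{-n}\qquad\text{for all }k\ge n .
\end{equation}
Let $\gamma(s)=v_n$ for $2^{-n-1}<|s|\le2^{-n}$, $n\ge1$, and $\gamma(s)=v_1$ for all other $s$. Define
\[
g(t)=\int_0^t(t-s)\gamma(s)\,ds+2t^4e,\qquad\widetilde\Phi=\Phi_0+g\circ\tau .
\]
Since $\gamma$ is bounded, $\widetilde\Phi$ is of class $C^{1,1}$ and is tangent to $\Phi$.

If $2^{-n-1}<|t|\le2^{-n}$, then $4^{-n}<4t^2$, and \eqref{tail} gives
\[
\langle b_n,g(t)\rangle\ge-\tfrac12\,4^{-n}t^2+2t^4\ge0 .
\]
Also $g(0)=0$. By \eqref{dual}, $\Delta\ge0$ at all feasible points near $\hat x$, so $\hat x$ is a local solution. On the other hand, for $\lambda\in\Lambda_1$, \eqref{circ} and \eqref{neg} give
\[
(\lambda\circ\widetilde\Phi)^{\circ\circ}(\hat x;d_0)
=\limsup_{s\to0,\ t\downarrow0}\frac1t\int_s^{s+t}\langle\lambda,\gamma(\sigma)\rangle\,d\sigma
\le\limsup_n\langle\lambda,v_n\rangle<0 .
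\]

In both cases $\widetilde\Phi-\Phi_0$ is the sum of a $V$-valued map and a polynomial multiple of $e$. This proves the last assertion.
\end{proof}

For many spaces, the failure of (C) excludes every substitute for \eqref{rule} that uses the same objects. Recall that $V$ has the \emph{reciprocal Dunford--Pettis property} if every operator from $V$ to a Banach space which takes weakly null sequences to norm null sequences is weakly compact. All $C(K)$ spaces, including $L^\infty[0,1]$, have this property \cite{Gro}.

\begin{theorem}\label{invisible}
Let $X$ be a Hilbert space and let $\hat x$ be a feasible point at which {\rm(C)} fails. Assume one of the following:
\begin{enumerate}[\rm(a)]
\item $V$ contains no isomorphic copy of $\ell_1$;
\item $\Lambda$ is norm separable;
\item $V$ has the reciprocal Dunford--Pettis property.
\end{enumerate}
Then there is a tangent map $\widetilde\Phi$ with $\widetilde F=F$ such that \eqref{same} holds for all $\lambda\in\Lambda$ and
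\[
\max_j\big(f_j(x)-f_j(\hat x)\big)\ge\|x-\hat x\|^2
\]
at all feasible points of $(\widetilde P)$ near $\hat x$. In case {\rm(a)}, one can achieve \eqref{same} for all $\lambda\in W^*$.
\end{theorem}

\begin{proof}
For large $N\ge1$, the function $\omega(x)=N\|x-\hat x\|^2$ is admissible in Proposition \ref{pert}. It remains to find a pair as in that proposition, with $B=W^*$ in case (a) and $B=\Lambda$ otherwise. Start with the pair from Lemma \ref{basic}(i). In case (a), Rosenthal's theorem \cite{Ros} gives a weakly Cauchy subsequence of $(w_n)$. In case (b), a diagonal argument gives a subsequence converging pointwise on $\Lambda$.

In case (c), let $B_0=\{\lambda:r(\lambda)=0,\ \|\lambda\|\le1\}$, and consider the evaluation operator $\Theta\colon V\to\ell_\infty(B_0)$. Suppose first that $\Theta$ is weakly compact. Then so is $\Theta^*$. Hence $B_0|_E$ is relatively weakly compact in $E^*$, where $E$ is the closed span of the $w_n$. On its weak closure the weak and weak$^*$ topologies coincide, and they are metrizable because $E$ is separable. So $B_0|_E$ is weakly separable, hence norm separable, and the diagonal argument applies again.

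If $\Theta$ is not weakly compact, (c) yields a weakly null sequence $(w'_n)$ in $V$ and $\lambda'_n\in B_0$ with $\langle\lambda'_n,w'_n\rangle=1$. The distance from $w'_n$ to any fixed closed subspace of finite codimension in $V$ tends to $0$. So we can choose increasing indices $n_k$ and vectors $w''_k\in V\cap\bigcap_{i<k}\ker\lambda'_{n_i}$ with $\|w''_k-w'_{n_k}\|<2^{-k}$. The vectors $w''_k/\langle\lambda'_{n_k},w''_k\rangle$ are weakly null and form a triangular pair with $(\lambda'_{n_k})$, as required.
\end{proof}

Unlike Theorem \ref{main}, this result does not extend to all constraint spaces.

\begin{example}
Let $X=\mathbb R^2$, $Y=\{0\}$, $Z=\mathbb R\times\ell_1$ and $Q=\{(a,y):\|y\|_1\le a\}$. Take $m=1$, $f(s,t)=s-t^2$, $G(s,t)=(s,0)$ and $\hat x=0$. The normalized multipliers have $z^*=(-1,b)$ with arbitrary $\|b\|_\infty\le1$, so (C) fails.

Suppose that $(f,G+R)$ is tangent to $(f,G)$ and satisfies \eqref{same} on $\Lambda$. As the original data are smooth, $\partial^2(z^*\circ R)(0)$ vanishes for the above $z^*$. By \eqref{peano}, $\langle z^*,R(0,t)\rangle=o(t^2)$. These functionals span $Z^*$, so Schur's theorem gives $R(0,t)=o(t^2)$. Since $R'(0)=0$, also $R(t^2/2,t)=o(t^2)$. For small $t>0$ the point $(t^2/2,t)$ is then feasible and has negative objective value. Hence $0$ is not a local solution.
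\end{example}

\begin{remark}
Both alternatives occur for the pointwise constraints of control theory. If $(H'(\hat x),G'(\hat x))$ is onto $Y\times Z$, its adjoint is bounded below, and (C) holds.

Now let $Q$ be the cone of nonpositive functions in $C[0,1]$ and let $G'(\hat x)$ be compact, as for a pure state constraint on Lipschitz trajectories. Then (C) fails as soon as some multiplier $(\mu,y^*,z^*)$ has $z^*\ne0$. Indeed, the positive measure $z^*$ is the weak$^*$ limit of positive measures $z_n^*$ of the same mass with pairwise disjoint finite supports. These have no norm convergent subsequence. However, $r(\mu,y^*,z_n^*)\to0$, by compactness of $G'(\hat x)$ and because $\delta^*(z_n^*;Q-\hat z)=-\langle z_n^*,\hat z\rangle\to0$.
\end{remark}

\begin{remark}
We have used no theorem of \cite{HKLT}. For comparison, note that the sets $K\subset H''(\hat x;d)$ and $M\subset G''(\hat x;d)$ in Theorem 3.3 of its arXiv version cannot be chosen independently. The reduction in its proof needs $K\times M\subset(H,G)''(\hat x;d)$.

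To see this, let $\phi(t)=t^2\sin\ln|t|$ with $\phi(0)=0$. Minimize $s$ over $(s,t,u)\in\mathbb R^3$ subject to $u-\phi(t)=0$ and $\phi(t)-u-s\le0$. The origin is a solution, and its multipliers satisfy $\mu=y^*=z^*>0$. For $d=(0,1,0)$ both cluster sets equal $[-2,2]$. With $K=M=\{-2\}$, the asserted inequality would read $0\ge4\mu$.
\end{remark}

Finally, we determine the constraint sets to which the finite-dimensional rule of \cite[Corollary 3.6]{HKLT} extends in the form \eqref{rule}.

\begin{corollary}\label{sets}
Let $Q$ be a closed convex set with nonempty interior in a Banach space $Z$, and let $\hat z\in Q$. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item every bounded sequence $(z_n^*)$ with $\delta^*(z_n^*;Q-\hat z)\to0$ has a norm convergent subsequence;
\item for every $C^{1,1}$ problem $(P)$ and every local solution $\hat x$ with $G(\hat x)=\hat z$ and $H'(\hat x)X$ closed, the rule holds at all critical directions;
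\item assertion {\rm(ii)} holds for those problems with $X=\mathbb R^2$, $m=1$ and $Y=\{0\}$ which satisfy Robinson's condition $(\hat z+G'(\hat x)X)\cap\operatorname{int}Q\ne\emptyset$.
\end{enumerate}
These conditions hold for all such $Q$ and $\hat z$ if and only if $\dim Z<\infty$. They hold at every point of the unit ball of $L^p$, $1<p<\infty$, and at no boundary point of the cone of nonpositive functions in $C[0,1]$.
\end{corollary}

\begin{proof}
Assume (i). If $H'(\hat x)$ is onto, the argument of Lemma \ref{basic}(i) gives (C), and Theorem \ref{suff} applies. Otherwise some $y^*\ne0$ annihilates the range of $H'(\hat x)$. Both $\pm(0,y^*,0)$ are multipliers, and one of them satisfies \eqref{rule}, because $\varphi^{\circ\circ}+(-\varphi)^{\circ\circ}\ge0$. Thus (i) implies (ii), which contains (iii).

Suppose that (i) fails for a sequence $(z_n^*)$. Then $\hat z$ is a boundary point, since otherwise $z_n^*\to0$. Let $Q$ contain a ball of radius $\rho>0$ around $z_1$, and take
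\[
f(s,t)=s,\qquad G(s,t)=\hat z+s(z_1-\hat z),\qquad\hat x=0 .
\]
Robinson's condition holds, and $(0,1)$ is a radial critical direction. For $\mu\ge0$,
\[
r(\mu,z^*)=|\mu-\langle z^*,\hat z-z_1\rangle|+\delta^*(z^*;Q-\hat z).
\]
Nonzero normals to $Q$ at $\hat z$ exist and satisfy $\langle z^*,\hat z-z_1\rangle\ge\rho\|z^*\|$. So $\Lambda_1$ is nonempty and bounded. The numbers $\mu_n=\delta^*(z_n^*;Q-z_1)\ge0$ are bounded, and $r(\mu_n,z_n^*)=2\delta^*(z_n^*;Q-\hat z)\to0$. Hence (C) fails, and Theorem \ref{main} shows that (iii) fails.

Condition (i) is clear if $\dim Z<\infty$. If $\dim Z=\infty$ and $\|z_0^*\|=1$, the cone $\{z:\|z\|\le2\langle z_0^*,z\rangle\}$ has interior points, and its polar contains the unit ball around $-2z_0^*$. So (i) fails at its vertex. For the ball of $L^p$, (i) follows from uniform convexity of the dual. A boundary point $\hat z$ of the cone in $C[0,1]$ vanishes at some $s$, and the Dirac measures at distinct points $s_n\to s$ violate (i).
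\end{proof}

\end{document}
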